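\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\op{o_{\mathrm{p}}}
\def\Op{O_{\mathrm{p}}}
\def\pto{\to_{\mathrm{p}}}
\def\dto{\to_{\mathcal{L}}}
\def\fh{\hat{f}_n}
\def\ph{\hat{\varphi}_n}
\def\Fh{\hat{F}_n}
\def\Ph{\hat{P}_n}
\def\Fe{\hat{F}_n^{\mathrm{emp}}}
\def\Pe{\hat{P}_n^{\mathrm{emp}}}
\def\Fb{\bar{F}}
\def\GG{\mathbb{G}_n}

\begin{document}

\title{On relative overestimation in the tails\\ of log-concave density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Let $\fh$ be the nonparametric maximum likelihood estimator of a log-concave density $f$ on the real line. We show that $\sup \fh/f$ converges to one in probability if and only if each tail of $f$ has extreme value index $0$ or $-1$. Necessity follows from a finite-sample lower bound with universal constants. If $f$ has an unbounded tail lighter than every exponential one, or vanishes at a finite endpoint of its support, then $\sup \fh/f - 1$ is not $\Op(\eps_n)$ for any non-increasing sequence with $\sum_n \eps_n/n < \infty$. This criterion is sharp on the scale of iterated logarithms. For smooth tails of index $0$ whose standardized curvature varies regularly with an exponent in $[0,2)$, we obtain the exact rate and the limit distribution. For Gaussian samples, the largest relative overestimation has exact order $1/\log n$, and it occurs where the expected number of more extreme observations has order $(\log n)^2$.

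\paragraph{AMS subject classification:}
62G07, 62G20, 62G32

\paragraph{Key words:}
Extreme value index, likelihood ratio, lower bound, tail empirical process, von Mises condition.

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$, $n \ge 2$, with distribution $P$, distribution function $F$ and density $f = e^{\varphi}$, where $\varphi : \R \to [-\infty,\infty)$ is concave and upper semicontinuous. We write $(a_o,b_o)$ for the interior of the support and put $\Fb := 1 - F$. Let $\fh = \exp(\ph)$ be the log-concave density with the largest likelihood \citep{W02,DR09}. It vanishes outside the range $[X_{(1)},X_{(n)}]$ of the data, and on this range $\ph$ is piecewise linear.

On compact subsets of $(a_o,b_o)$, uniform rates for $\ph$ are due to \citet{DR09}, and pointwise limit distributions to \citet{BRW09}. Global results include consistency in exponentially weighted norms \citep{CS10} and bounds for the Hellinger and Kullback--Leibler risks \citep{KS16,KGS18}; see \citet{S25} for a survey. These results do not control the ratio $\fh/f$ uniformly in the tails, where \citet{MR09} use the estimator for extreme value analysis.

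The closest earlier work is that of \citet{RD24}, who prove two statements about overestimation. By their Theorem~1, $\sup_x (\fh(x) - f(x))^+ \pto 0$ for every log-concave $f$. Their Theorem~3(c) contains the multiplicative version
\begin{equation}
\label{eq:RD}
	\sup_{x \in [a,b_n]} \bigl( \ph(x) - \varphi(x) \bigr)^+ \ \pto \ 0
	\quad\text{if} \ \ n \Fb(b_n)/\log n \to \infty ,
\end{equation}
for large fixed $a$, assuming that $b_o = \infty$ and that $\varphi'$ is eventually Lipschitz-continuous with limit $-\infty$. No rates are given. A natural common strengthening would be
\begin{equation}
\label{eq:goal}
	\sup_{x \in (a_o,b_o)} \fh(x)/f(x) \ \pto \ 1 .
\end{equation}
This says that no event, however rare, has its probability overestimated by more than one common factor $1 + \op(1)$. For Grenander's estimator of a monotone density, the ratio to the true density is known to misbehave at the origin, in a way governed by extreme value conditions \citep{BJPSW11}.

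We determine when \eqref{eq:goal} is true and bound the possible speed of convergence. The extreme value index of a log-concave tail can only lie in $[-1,0]$, and \eqref{eq:goal} holds precisely when each tail has an index at an endpoint of this interval. In particular, the restriction on $b_n$ in \eqref{eq:RD} can be removed. However, no density covered by \eqref{eq:RD} then admits a polynomial rate, or even the rate $(\log n)^{-1-\eta}$ with $\eta > 0$. In the Gaussian case, the exact rate is $1/\log n$, and the worst point lies within the range allowed in \eqref{eq:RD}. All lower bounds concern the estimator $\fh$; they are not minimax statements.

Section~\ref{sec:main} states the results for the right tail, the left one being handled by reflection. Section~\ref{sec:aux} collects the tools, and Section~\ref{sec:proofs} contains the proofs of the theorems.

\section{Main results}
\label{sec:main}

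Let $D_n := \ph - \varphi$ on $(a_o,b_o)$. The quantity of interest is
\[
	\Delta_n(a) \ := \ \sup_{x \in [a,b_o)} D_n(x)^+ , \qquad a \in (a_o,b_o) .
\]
For $t > 0$, define $x_t$ by $\Fb(x_t) = e^{-t}$. The hazard rate and the standardized slope at this point are
\[
	\lambda(t) \ := \ f(x_t)/\Fb(x_t) , \qquad
	\gamma(t) \ := \ - \varphi'(x_t+)/\lambda(t) .
\]
The standardized curvature of $\varphi$ is the non-negative measure
\[
	K(\d t) \ := \ \lambda(t)^{-1} \, \d \bigl( - \varphi'(x_t+) \bigr)
\]
on $(0,\infty)$, and we abbreviate $K_t := K([t-1,t+1])$. Where $\varphi$ is twice continuously differentiable, $K$ has density
\[
	\kappa(t) \ := \ - \varphi''(x_t)/\lambda(t)^2 .
\]
Our first result says that curvature exceeding the local noise level forces overestimation.

\begin{Theorem}
\label{thm:lower}
There are universal constants $c_o > 0$ and $C_o \ge 3$ with the following property. Let $f$ be any log-concave density, $t \ge 3$ and $k := n e^{-t}$. If $\sqrt{k} \, K_t \ge C_o$, then
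\[
	\Pr \bigl( \Delta_n(x_{t-2}) \ge k^{-1/2} \bigr) \ \ge \ c_o .
\]
\end{Theorem}

We say that the right tail has \emph{index} $\xi$ if $X_{(n)}$, after affine normalization, converges in law to the distribution function $\exp( - (1 + \xi y)_+^{-1/\xi})$, read as $\exp(-e^{-y})$ for $\xi = 0$. Part~(a) of the next theorem does not presuppose that an index exists.

\begin{Theorem}
\label{thm:iff}
Let $f$ be any log-concave density, and fix $a \in (a_o,b_o)$.

\noindent
{\bf (a)} \ The following statements are equivalent: (i) $\Delta_n(a) \pto 0$; (ii) $K_t \to 0$ as $t \to \infty$; (iii) the right tail has index $0$ or $-1$.

\noindent
{\bf (b)} \ If the right tail has index $\xi \in (-1,0)$, then
\[
	\liminf_{n \to \infty} \, \Pr \bigl( \Delta_n(a) \ge |\xi| (1 + \xi)/C_o \bigr) \ \ge \ c_o .
\]
\end{Theorem}

Since $\sup \fh/f \ge 1$, property \eqref{eq:goal} holds if and only if both tails have an index in $\{0,-1\}$. The assumptions of \eqref{eq:RD} imply (ii), because $\lambda(t) \ge -\varphi'(x_t) \to \infty$.

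\begin{Example}
Property \eqref{eq:goal} holds for Gaussian, logistic, exponential and uniform distributions. It fails if $f(x) \sim c (b_o - x)^\alpha$ at a finite endpoint with $c, \alpha > 0$, since then $\xi = -1/(1+\alpha)$. Thus it fails for every log-concave beta distribution other than the uniform one. Because of the left tail, it also fails for every gamma distribution with shape parameter greater than one.
\end{Example}

The next theorem limits the speed of convergence. It needs no smoothness, and it covers the situations of Theorems~2(a) and~3(c) of \citet{RD24}.

\begin{Theorem}
\label{thm:series}
Suppose that $b_o = \infty$ and $\varphi'(\infty-) = -\infty$, or that $b_o < \infty$ and $f(b_o) = 0$. If $\Delta_n(a) = \Op(\eps_n)$ for some $a \in (a_o,b_o)$ and some non-increasing sequence of numbers $\eps_n > 0$, then
\[
	\sum_n \eps_n/n \ = \ \infty .
\]
\end{Theorem}

For exact asymptotics we use the following condition with a parameter $\beta \in [0,2)$.

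\medskip
\noindent
{\bf (A$_\beta$)} \ The right tail has index $0$, the function $\varphi$ is twice continuously differentiable on some interval $(a_*,b_o) \subset (a_o,b_o)$, $\kappa(t) > 0$ for large $t$, and
\[
	\lim_{t \to \infty} \kappa(t+v)/\kappa(t) \ = \ e^{-\beta v} \quad\text{for all} \ v \in \R .
\]

Under this condition $\kappa(t) \to 0$, so there are numbers $t_n \to \infty$ such that for large $n$,
\begin{equation}
\label{eq:tn}
	\delta_n \ := \ \kappa(t_n) \ = \ (n e^{-t_n})^{-1/2} .
\end{equation}
This balance resembles the one between bias and standard deviation in tail index estimation \citep{HF06}. The idea of measuring the distance from a generalized Pareto tail by the remainder in a von Mises condition is developed by \citet{FM93}.

To describe the limit, let $W$ be a standard Brownian motion on $[0,\infty)$, and consider the following requirements on a continuous function $R : \R \to \R$.
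\begin{itemize}
\item[(L1)] $\nu := e^{-\beta v} \, \d v - R''$ is a non-negative measure, where $R''$ is the distributional derivative.
\item[(L2)] $R(v) \to 0$ as $v \to -\infty$, and $R(v) = O(v e^{v/2})$ as $v \to \infty$.
\item[(L3)] The function
\[
	G(v) \ := \ \int_v^\infty \Bigl( W(e^{-y}) - \int_y^\infty R(z) e^{-z} \, \d z \Bigr) \, \d y
\]
is non-negative and vanishes on the support of $\nu$.
\end{itemize}
These are tail analogues of the conditions defining the invelope process of \citet{GJW01}.

\begin{Theorem}
\label{thm:limit}
Suppose that {\rm (A$_\beta$)} holds with $\beta \in [0,2)$, and fix $a \in (a_*,b_o)$.

\noindent
{\bf (a)} \ Almost surely, exactly one function $R$ satisfies {\rm (L1--L3)}, and $Z_\beta := \sup_v R(v)$ lies in $(0,\infty)$. Moreover,
\[
	\Delta_n(a)/\delta_n \ \dto \ Z_\beta .
\]

\noindent
{\bf (b)} \ For every $\eta > 0$ there is a $T > 0$ such that for large $n$, with probability at least $1 - \eta$, all maximizers of $\fh/f$ on $[a,b_o)$ lie in $[x_{t_n-T},x_{t_n+T}]$, and $\fh < f$ on $[x_{t_n+T},b_o)$.
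\end{Theorem}

In the following examples, $b_o = \infty$ and $\varphi''/\varphi'^2 \to 0$. By l'Hospital's rule, $\gamma(t) \to 1$, so the index is $0$ and $\kappa(t) \sim |\varphi''(x_t)|/\varphi'(x_t)^2$.

\begin{Example}
For a Gaussian distribution, $\kappa(t) \sim 1/(2t)$, whence
\[
	2 \log(n) \, \Delta_n(a) \ \dto \ Z_0 .
\]
At a maximizer $x$, the number $n \Fb(x)$ has exact order $(\log n)^2$ in probability. Consequently, the supremum in \eqref{eq:RD} obeys the same limit law whenever $n \Fb(b_n) = o((\log n)^2)$.

For a logistic distribution, $\kappa(t) \sim 2 e^{-t}$ and $(n/2)^{1/3} \Delta_n(a) \dto Z_1$. For the right tail of a gamma distribution with shape parameter $\alpha > 1$, we have $\kappa(t) \sim (\alpha - 1)/t^2$ and $(\log n)^2 \Delta_n(a) \dto (\alpha - 1) Z_0$.
\end{Example}

\begin{Example}
Let $\log_m$ be the $m$-fold iterated logarithm, $m \ge 1$, and let $\varphi(x) = \mathrm{const} - x \log_m x$ for large $x$. Such a density satisfies the assumptions of \eqref{eq:RD} and of Theorem~\ref{thm:series}. Here $t \sim x_t \log_m x_t$ and $\kappa(t) \sim 1/(t \log_1 t \cdots \log_m t)$, so
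\[
	\log_1(n) \log_2(n) \cdots \log_{m+1}(n) \, \Delta_n(a) \ \dto \ Z_0 .
\]
If the last logarithm is raised to any power greater than one, the resulting rate is impossible for all densities in Theorem~\ref{thm:series}. In this sense, that theorem is sharp.
\end{Example}

\section{Auxiliary results}
\label{sec:aux}

We write $\Ph, \Fh$ for the distribution and distribution function belonging to $\fh$, and $\Pe, \Fe$ for their empirical counterparts. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change from line to line.

\subsection{Known facts about $\fh$ and $\Fe$}

The \emph{knots} are $X_{(1)}$, $X_{(n)}$ and the points between them at which $\ph$ changes slope. We use the following results of \citet{DR09}. For all $x \in \R$,
\begin{equation}
\label{eq:char1}
	\int_x^\infty (\Fh - \Fe)(y) \, \d y \ \ge \ 0 , \quad\text{with equality if $x$ is a knot} ,
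\end{equation}
and
\begin{equation}
\label{eq:char2}
	\Fe(x-) \ \le \ \Fh(x) \ \le \ \Fe(x) \quad\text{if $x$ is a knot} .
\end{equation}
For fixed $[a,b] \subset (a_o,b_o)$,
\begin{equation}
\label{eq:compact}
	\sup_{[a,b]} |D_n| \ = \
	\begin{cases}
		\op(1) & \text{always} , \\
		\Op \bigl( (\log(n)/n)^{2/5} \bigr) & \text{if $\varphi$ is $C^2$ near $[a,b]$} .
	\end{cases}
\end{equation}

Let $\GG$ be the empirical distribution function of the uniform variables $\Fb(X_i)$. Doob's inequalities for the martingale $(\GG(u) - u)/(1-u)$ give the standard bounds
\begin{align}
\label{eq:Doob}
	\Ex \sup_{u \le p} |\GG(u) - u|^2 \ &\le \ 8p/n , \\
\label{eq:Bernstein}
	\Pr \Bigl( \sup_{I \subset J} |\Pe(I) - P(I)| \ge y \Bigr) \ &\le \ C \exp \Bigl( - \frac{c n y^2}{p + y} \Bigr)
\end{align}
for $p \le 1/2$ and $y > 0$. Here $J$ is an interval with $P(J) = p$, and $I$ runs through its subintervals; see \citet[Section~11.1]{SW86}.

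We also need the functional central limit theorem. If $u_n \to u \in [0,1)$ and $n u_n \to \infty$, then
\begin{equation}
\label{eq:FCLT}
	v \ \mapsto \ \sqrt{n/u_n} \, \bigl( \GG(u_n v) - u_n v \bigr)
\end{equation}
converges weakly, in the sense of locally uniform convergence on $\{v \ge 0 : uv < 1\}$, to a continuous centered Gaussian process with covariance $\min(v,v') - u v v'$. For $u > 0$ this is Donsker's theorem, and for $u = 0$ see \citet[Section~5.1]{HF06}.

\subsection{Curvature and extreme value index}

\begin{Proposition}
\label{prop:K}
{\bf (a)} \ For $t \ge 1$ we have $-2e^{-t} \le \gamma(t) \le 1$, and almost everywhere on $[1,\infty)$,
\[
	\frac{\d x_t}{\d t} = \frac{1}{\lambda(t)} , \qquad
	\frac{\d \varphi(x_t)}{\d t} = - \gamma(t) , \qquad
	\frac{\d \log \lambda(t)}{\d t} = 1 - \gamma(t) \in [0,2] .
\]
For $1 \le s < t$ we have $\lambda(s)(x_t - x_s) \le t - s$ and
\begin{gather}
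\label{eq:K}
	K((s,t]) \ = \ \gamma(t) - \gamma(s) + \int_s^t \gamma(r)(1 - \gamma(r)) \, \d r , \\
\label{eq:tangent}
	0 \ \le \ \varphi(x_s) + \varphi'(x_s+)(x_t - x_s) - \varphi(x_t) \ \le \ (t - s) K((s,t]) .
\end{gather}
In particular, $K_t \le 3$ for $t \ge 3$.

\noindent
{\bf (b)} \ The right tail has index $\xi$ if and only if $\gamma(t) \to 1 + \xi$.

\noindent
{\bf (c)} \ $K_t \to 0$ if and only if $\gamma(t) \to 0$ or $\gamma(t) \to 1$.

\noindent
{\bf (d)} \ If $K((1,\infty)) < \infty$, then either $b_o = \infty$ and $\varphi'(\infty-) > -\infty$, or $b_o < \infty$ and $f(b_o) > 0$.
\end{Proposition}

The condition in part~(b) is the classical one of von Mises; the short proof of the equivalence is included for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:K}]
(a) Bounding $\varphi$ by its tangent at $x$ gives $-\varphi'(x+) \Fb(x) \le f(x)$ and $\varphi'(x+) F(x) \le f(x)$. These are the bounds for $\gamma$. The derivatives follow from $\Fb(x_t) = e^{-t}$ and $\log \lambda(t) = t + \varphi(x_t)$, and monotonicity of $\lambda$ gives the bound for $x_t - x_s$. Equation \eqref{eq:K} is the product rule for $K = \lambda^{-1} \d(\gamma\lambda)$. The middle term of \eqref{eq:tangent} equals $\int_{(s,t]} (x_t - x_r) \lambda(r) \, K(\d r)$.

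(b) By Theorem~1.1.6 of \citet{HF06}, the index is $\xi$ if and only if, for some positive function $A$,
\[
	(x_{t+v} - x_t)/A(t) \ \to \ \int_0^v e^{\xi y} \, \d y \quad\text{for all} \ v \in \R .
\]
If $\gamma \to 1 + \xi$, this holds with $A = 1/\lambda$ by part~(a). Conversely, the left side is concave in $v$, so its derivative converges as well. Hence $A(t)\lambda(t) \to 1$ and $\lambda(t+v)/\lambda(t) \to e^{-\xi v}$, and for $v \ne 0$,
\[
	\frac{\varphi(x_t) - \varphi(x_{t+v})}{\lambda(t)(x_{t+v} - x_t)} \ \to \ (1 + \xi) v \Big/ \int_0^v e^{\xi y} \, \d y .
\]
By concavity of $\varphi$, the number $\gamma(t)$ lies between these quotients for $v$ and $-v$. Now let $v \to 0$.

(c) If $\gamma$ tends to $0$ or $1$, then $K_t \to 0$ by \eqref{eq:K}. Conversely, let $K_t \to 0$. By \eqref{eq:K} and Gronwall's lemma, the uniform distance on $[0,1]$ between $\gamma(j + \cdot)$ and the solution of $y' = -y(1-y)$, $y(0) = \gamma(j)^+$, tends to zero as the integer $j$ tends to infinity. So it suffices to show that $\gamma(j)$ tends to $0$ or $1$. We have $\gamma(j+1) = \Theta(\gamma(j)^+) + o(1)$, where the time-one map $\Theta : [0,1] \to [0,1]$ is continuous and increasing, and $\Theta(y) < y$ on $(0,1)$. Suppose that $\gamma(j) \not\to 1$. Then $\gamma(j) \le y$ infinitely often for some $y \in (0,1)$. For large $j$, this inequality implies $\gamma(j+1) \le y$. Thus $L := \limsup_j \gamma(j) \in [0,y]$, and $L = \Theta(L)$ forces $L = 0$.

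(d) By part~(c), $\gamma$ tends to $0$ or $1$. By \eqref{eq:K} and $\gamma(t) \ge -2e^{-t}$, the function $\gamma(1-\gamma)$ is integrable on $[1,\infty)$. If $\gamma \to 1$, then $1 - \gamma$ is integrable and $\lambda$ is bounded. Hence $b_o = \infty$, and $\varphi'(x_t+) = -\gamma(t)\lambda(t)$ is bounded. If $\gamma \to 0$, then $\gamma$ is integrable and $\varphi(x_t)$ has a finite limit. Hence $b_o < \infty$ and $f(b_o) > 0$.
\end{proof}

\subsection{Inequalities for $\Fh$ and $\ph$}

We shall repeatedly use an elementary fact.

\medskip
\noindent
{\bf (E)} \ Let an interval be split into eight consecutive parts with lengths in $[1/100,100]$, and let $g$ be concave on it, with values in $[-\infty,\infty)$. Suppose that each part contains a point with $g \ge -\delta$ and a point with $g \le \delta$. Then $|g|$ and $|g'(\cdot\,\pm)|$ are at most $C\delta$ on the closure of the four middle parts.

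\medskip
\noindent
Indeed, $g + \delta$ is concave and non-negative on the six middle parts, and it is at most $2\delta$ somewhere in the fourth part. It is therefore at most $C\delta$ on all six, and difference quotients bound the slopes on the inner four.

The next result is a weighted inequality of Marshall type. Its first step adapts the arguments of \citet{DRW07} and \citet{KGS18}, who treat unweighted versions for other classes of densities. Let $u(x) := \min\{F(x),\Fb(x)\}$.

\begin{Proposition}
\label{prop:Marshall}
{\bf (a)} \ Let $w : (0,1/2] \to (0,\infty)$ be such that $w(p)/p^{1/4}$ is non-decreasing and $w(p)/p^{3/4}$ is non-increasing. If $|\Fe - F| \le w \circ u$ on $(a_o,b_o)$, then $|\Fh - F| \le C \, w \circ u$ on $(a_o,b_o)$.

\noindent
{\bf (b)} \ Let $\sigma < \tau$ be consecutive knots, and let $\max f/\min f \le \Lambda$ on $[\sigma,\tau]$. Then, with $I$ running through intervals,
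\[
	\int_\sigma^\tau |\fh - f| \, \d x \ \le \ 9 \Lambda \sup_{I \subset [\sigma,\tau]} |\Pe(I) - P(I)| .
\]
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:Marshall}]
Fix consecutive knots $\sigma < \tau$. The function $q := \fh/f - 1$ is convex on $[\sigma,\tau]$. Hence there are points $\sigma \le y_1 \le y_2 \le \tau$ such that $q$ is non-negative and non-increasing on $(\sigma,y_1)$, non-positive on $(y_1,y_2)$, and non-negative and non-decreasing on $(y_2,\tau)$.

Let $B(x) := \int_x^\tau q \, \d P = (\Fh - F)(\tau) - (\Fh - F)(x)$. For $x \in [y_2,\tau)$ and $y \in [x,\tau]$, monotonicity gives $B(y) \ge B(x) P(y,\tau)/P(x,\tau)$. Put $\mu := \Ex(X_1 - x \,|\, x < X_1 < \tau)$. Integrating over $y$ and using \eqref{eq:char1}, we obtain
\begin{equation}
\label{eq:B}
	\mu B(x) \ \le \ \int_x^\tau B(y) \, \d y \ \le \ \int_x^\tau \bigl[ (\Fh - F)(\tau) - (\Fe - F)(y) \bigr] \, \d y .
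\end{equation}

For part~(b), let $\eta$ denote the supremum. By \eqref{eq:char2}, the last integrand is at most $\eta$, and $|B(\sigma)| \le \eta$. Since $\mu \ge (\tau - x)/(2\Lambda)$, we get $B(y_2) \le 2\Lambda\eta$. By reflection, the same bound holds for $\int_\sigma^{y_1} q \, \d P$. Thus $\int_\sigma^\tau |q| \, \d P = 2\int_\sigma^\tau q^+ \, \d P - B(\sigma) \le 9\Lambda\eta$.

For part~(a), note that $|\Fh - F| \le w \circ u$ at the knots, by \eqref{eq:char2}, and outside $[X_{(1)},X_{(n)}]$. Write $w[x,\tau]$ for the maximum of $w \circ u$ on $[x,\tau]$. For $y \in [x,\tau]$,
\[
	w(u(y)) \ \le \ w[x,\tau] \, \bigl( 2\Fb(y)/\Fb(x) \bigr)^{1/4} .
\]
This is trivial if $\Fb(y) \ge 1/2$, and otherwise it follows from $\max_{[x,\tau]} u \ge \Fb(x)/2$. So the right side of \eqref{eq:B} is at most $3 w[x,\tau] \int_x^\tau (\Fb(y)/\Fb(x))^{1/4} \, \d y$.

The last integral is at most $19\mu$. This is clear if $\tau - x \le 6\mu$. Otherwise, let $p_j := P(x + 3j\mu, x + 3(j+1)\mu)$. Markov's inequality gives $p_1 \le p_0/2$. As the sequence $(p_j)$ is log-concave, $p_{j+1} \le p_j/2$ for all $j \ge 0$. Hence $\Fb(x + 3j\mu) \le 2^{-j}\Fb(x)$, and the integral is at most $3\mu \sum_{j \ge 0} 2^{-j/4} \le 19\mu$. Consequently,
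\begin{equation}
\label{eq:B2}
	0 \le B(x) \le 57 \, w[x,\tau] \ \ \text{for} \ x \in [y_2,\tau] ,
	\qquad
	Q := \int_\sigma^\tau |q| \, \d P \le C w[\sigma,\tau] ,
\end{equation}
where the second bound follows from the first by reflection, as in part~(b).

Let $P_0 := P(\,\cdot \,|\, (\sigma,\tau))$. We claim that $\|q^-\|_{L^4(P_0)} \le C \|q\|_{L^1(P_0)}$. After an affine change of variable, $P_0$ has mean zero and variance one. Being log-concave, it then has density at least $c$ on $[-1/9,1/9]$ and fourth moment at most $C$ \citep[Section~5]{LV07}. Applying (E) to $-q$ on this interval gives $|q(0)| + |q'(0+)| \le C\|q\|_{L^1(P_0)}$. The claim follows because $q$ lies above its tangent at $0$.

Finally, let $x \in (\sigma,\tau)$. By symmetry we may assume that $u(x) = \Fb(x)$. Put $p := P_0(x,\tau) \le \Fb(x)/\Fb(\sigma)$. We split $\int_x^\tau |q| \, \d P$ at $y_1$ and $y_2$, and use monotonicity of $q$, H\"older's inequality and \eqref{eq:B2} for the three parts, respectively. This yields
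\[
	|B(x)| \ \le \ p \, Q + C p^{3/4} Q + 57 \, w(u(x)) .
\]
Moreover, $w[\sigma,\tau] \le w(u(x)) (\Fb(\sigma)/\Fb(x))^{3/4} \le w(u(x)) p^{-3/4}$. Thus $|B(x)| \le C w(u(x))$. Since $|\Fh - F|(\tau) \le w(u(\tau)) \le w(u(x))$, the assertion follows.
\end{proof}

\begin{Corollary}
\label{cor:M}
For $s \in \R$, let
\[
	M_n(s) \ := \ \sup_{t \ge 1} \, \frac{|\Fe - F|(x_t) + |\Fh - F|(x_t)}{n^{-1/2} e^{-t/2} (1 + |t - s|)} .
\]
Then $\Pr(M_n(s) > M) \le C/M^2$ for all $M > 0$.
\end{Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:M}]
The weight $w(p) := M \sqrt{p/n} \, (4 + |s + \log p|)$ is admissible in Proposition~\ref{prop:Marshall}(a). For $j \in \mathbb{Z}$, inequality \eqref{eq:Doob} bounds by $C M^{-2}(3 + |j|)^{-2}$ the probability that $|\GG(p) - p| > w(p)$ for some $p \le 1/2$ in $(e^{-s-j-1},e^{-s-j}]$. Sum over $j$ and over both tails, apply the proposition, and rescale $M$.
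\end{proof}

We now pass from distribution functions to log-densities. Let $J(t,h) := [x_{t-h},x_{t+h}]$.

\begin{Proposition}
\label{prop:local}
Let $t \ge 3$ and $0 < h \le 1$. Suppose that $|\Ph(I) - P(I)| \le \eta h e^{-t}$ for all intervals $I \subset J(t,2h)$.

\noindent
{\bf (a)} \ If $\delta := \eta + h K([t-2h,t+2h]) \le c$, then
\[
	|D_n(x_t)| + h |D_n'(x_t+)|/\lambda(t) \ \le \ C\delta .
\]

\noindent
{\bf (b)} \ If $J(t,2h)$ contains no knot, then $h K([t-h,t+h]) \le C\eta$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We use the coordinate $z := \lambda(t)(x - x_t)/h$ and split $J(t,2h)$ at the points $x_{t + ih/2}$, $|i| \le 3$. By Proposition~\ref{prop:K}(a), the eight parts have $z$-lengths in $[e^{-4}/2,e^4/2]$, and each has probability at least $c h e^{-t}$. So the $P$-average of $q := \fh/f - 1$ over each part has modulus at most $C\eta$.

(a) Let $\ell$ be the tangent of $\varphi$ at $x_t$ with slope $\varphi'(x_t+)$. By definition of $K$, both $\varphi - \ell$ and its one-sided $z$-derivatives are bounded by $C\delta$ in modulus on $J(t,2h)$. For small $\delta$, each part thus contains a point with $\ph - \ell \ge -C\delta$ and a point with $\ph - \ell \le C\delta$. Now apply (E) to $\ph - \ell$.

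(b) Since $K_t \le 3$, we may assume that $\eta$ is small. Then $\fh$ does not vanish identically on $J(t,2h)$, so $\ph$ is affine and $q$ is convex there. By (E), $|q|$ and $|\d q/\d z|$ are at most $C\eta$ on $J(t,h)$. Hence both one-sided $z$-derivatives of $D_n = \log(1+q)$ are at most $C\eta$ in modulus on $J(t,h)$. But $\d D_n/\d z$ increases across this closed interval by
\[
	\frac{h}{\lambda(t)} \int_{[t-h,t+h]} \lambda \, \d K \ \ge \ e^{-2} h K([t-h,t+h]) . \qedhere
\]
\end{proof}

\subsection{Uniqueness of the limit process}

As in \citet{GJW01}, we compare two solutions through integration by parts. Here a weight function takes care of the exponential growth at both ends of the line.

\begin{Proposition}
\label{prop:unique}
Let $\beta \ge 0$, and let $W$ be a continuous function with $W(p) = O(p^{1/3})$ as $p \downarrow 0$. At most one continuous $R$ satisfies {\rm (L1--L3)}. For such an $R$ and any $h > 0$, the support of $\nu$ meets every interval of length $h$ sufficiently far to the left.
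\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
If an interval of length $h$ in $(-\infty,0]$ avoids the support of $\nu$, then $R'' \ge 1$ on it, so $\sup |R| \ge h^2/16$ there. By (L2), this proves the second assertion.

Let $R_1, R_2$ be solutions, with associated $\nu_i$ and $G_i$. Put $r := R_1 - R_2$ and $H := G_1 - G_2$. Then $H'' = -r e^{-v}$, and by (L3),
\[
	H \, r'' \ = \ (G_1 - G_2)(\nu_2 - \nu_1) \ = \ G_1 \nu_2 + G_2 \nu_1 \ \ge \ 0 .
\]
For a non-negative $C^2$ function $\chi$ with compact support, we conclude that $\int (\chi H)'' r \, \d v \ge 0$, that is,
\begin{equation}
\label{eq:energy}
	\int \chi r^2 e^{-v} \, \d v \ \le \ \int (\chi'' H + 2\chi' H') \, r \, \d v .
\end{equation}
Fix a positive $C^2$ function $\chi_0$ which equals $e^{2v}$ for $v \le -1$ and $e^{-v/8}$ for $v \ge 0$. By (L2), the function $(|H| + |H'| + |H''|)|r|$ is $O(v^2)$ at $+\infty$ and $O(e^{-v})$ at $-\infty$. By truncation and dominated convergence, \eqref{eq:energy} therefore holds for $\chi := \chi_0(\cdot + T)$ and any $T$, both sides being finite.

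Consider first the halfline $[-T,\infty)$, and let $\|\cdot\|$ be its $L^2$-norm. With $b := 7/16$, the left side of \eqref{eq:energy} contributes $e^{-T/8}\|e^{bv}H''\|^2$. Since $H$ and $H'$ vanish at $+\infty$, Young's convolution inequality gives $\|e^{bv}H\| \le b^{-1}\|e^{bv}H'\| \le b^{-2}\|e^{bv}H''\|$. So the contribution of the right side is at most
\[
	\frac{1}{64 b^2} + \frac{1}{4b} \ = \ \frac{32}{49}
\]
times that of the left side.

Next, $H \le 0$ on the support of $\nu_1$, and $H \ge 0$ on the support of $\nu_2$. Given $h \in (0,1)$, we can thus choose $T$ so large that $H$ has a zero in every interval of length $h$ in $(-\infty,-T]$. Split this halfline into intervals of length $3h$. Each of them contains a zero of $H$ and, by Rolle's theorem, a zero of $H'$. On each of them, the $L^2$-norms of $H$ and $H'$ are therefore at most $Ch$ times that of $H''$. Moreover, $|\chi'| + |\chi''| \le C\chi$, and $\chi$ and $e^{-v}$ vary by bounded factors. Hence the contribution of $(-\infty,-T]$ to the right side of \eqref{eq:energy} is at most $Ch$ times its contribution to the left side, with $C$ independent of $h$ and $T$. Choosing $Ch < 1$ shows that $r \equiv 0$.
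\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the event
\[
	A \ := \ \bigl[ 1 - \Fe \ge (1 + 2k^{-1/2}) \Fb \ \text{on} \ J(t,2) \bigr] .
\]
Its probability depends only on $n$ and $t$. We claim that $\Pr(A) \ge 2c_o$ whenever $k \ge k_o$, for universal constants $c_o > 0$ and $k_o \ge 1$. Otherwise there would be a sequence of pairs $(n,t)$ along which $k \to \infty$, $e^{-t} \to u \in [0,e^{-3}]$ and $\Pr(A) \to 0$. But $A$ occurs if the process \eqref{eq:FCLT}, with $u_n = e^{-t}$, exceeds $3v$ for all $v \in [e^{-3},e^2]$. Its Gaussian limit does so with positive probability, which is a contradiction.

By Corollary~\ref{cor:M}, there is a universal $M$ with $\Pr(M_n(t) > M) \le c_o$. If $M_n(t) \le M$, then Proposition~\ref{prop:local} applies with $h = 1$ and $\eta = 6eMk^{-1/2}$. If $C_o$ is large enough, its part~(b) shows that $J(t,2)$ contains a knot $\sigma$, and also $k \ge C_o^2/9 \ge k_o$. If $A$ occurs as well, then \eqref{eq:char2} gives
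\[
	\int_\sigma^{b_o} \fh \, \d x \ \ge \ 1 - \Fe(\sigma) \ \ge \ (1 + 2k^{-1/2}) \int_\sigma^{b_o} f \, \d x .
\]
Thus $\Delta_n(x_{t-2}) \ge \log(1 + 2k^{-1/2}) \ge k^{-1/2}$ with probability at least $c_o$.
\end{proof}

We record a consequence. For $t \ge 3$ with $K_t > 0$ and $x_{t-2} \ge a$, put $n(t) := \lceil C_o^2 e^t/K_t^2 \rceil$. Since $K_t \le 3 \le C_o$, we have $n(t) \ge e^t$, and Theorem~\ref{thm:lower} yields
\begin{equation}
\label{eq:nt}
	\Pr \bigl( \Delta_{n(t)}(a) \ge K_t/(2C_o) \bigr) \ \ge \ c_o .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
In part~(a), statements (ii) and (iii) are equivalent by Proposition~\ref{prop:K}(b,c), and (i) implies (ii) by \eqref{eq:nt}.

Now assume (ii). Fix $M \ge 1$. Then fix $k > 1$ and $T \ge 3$ so large that $Mk^{-1/2}$ and $K^* := \sup_{t \ge T} K([t-2,t+2])$ are small, and put $s := \log(n/k)$. With probability at least $1 - C/M^2 - 1/k$,
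\[
	M_n(s) \le M \quad\text{and}\quad X_{(n)} \le x_{s + 2\log k} .
\]
On this event, Proposition~\ref{prop:local}(a) applies to all $t \in [T,s]$, with $h = 1$ and $\eta = CMk^{-1/2}$. It gives
\[
	|D_n(x_t)| + |D_n'(x_t+)|/\lambda(t) \ \le \ C \bigl( Mk^{-1/2} + K([t-2,t+2]) \bigr) .
\]
For $t \in [s,s + 2\log k]$, concavity of $\ph$ and \eqref{eq:tangent} then show that
\begin{align*}
	D_n(x_t) \
	&\le \ D_n(x_s) + (t-s) \bigl( |D_n'(x_s+)|/\lambda(s) + K((s,t]) \bigr) \\
	&\le \ CMk^{-1/2}(1 + \log k) + o(1) .
\end{align*}
Further to the right, $\fh = 0$, and between $a$ and $x_T$ we use \eqref{eq:compact}. On the event above, therefore,
\[
	\Delta_n(a) \ \le \ CMk^{-1/2}(1 + \log k) + CK^* + \op(1) .
\]
Letting first $k, T \to \infty$ and then $M \to \infty$ proves (i).

In part~(b), Proposition~\ref{prop:K}(b) and \eqref{eq:K} give $K_t \to 2|\xi|(1+\xi)$. Apply Theorem~\ref{thm:lower} with $k^{-1/2} := |\xi|(1+\xi)/C_o$ and $t := \log(n/k)$.
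\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Choose $M$ such that $\Pr(\Delta_n(a) > M\eps_n) < c_o$ for large $n$. By \eqref{eq:nt} and monotonicity of $(\eps_n)$, we have $K_j \le 2C_o M \eps_{\lceil e^j \rceil}$ for all large integers $j$. If $\sum_n \eps_n/n$ were finite, then $\sum_j \eps_{\lceil e^j \rceil}$ would be finite by condensation. This would give $K((1,\infty)) < \infty$, which Proposition~\ref{prop:K}(d) excludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
In this proof, constants may depend on $\beta$. Since $\beta < 2$, we can fix $\theta \in (0,2/5)$ and $\eps \in (0,1/40]$ such that
\[
	\alpha \ := \ \theta - (\beta + \eps)(1 - 2\theta) \ > \ 0 .
\]
The convergence in (A$_\beta$) is locally uniform, and Potter's bounds hold \citep[Appendix~B.1]{HF06}. Together with $K_t \to 0$, the former gives $\kappa(t) \to 0$. So there is an integer $T_0 \ge 1$ with $x_{T_0} > a$ such that
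\begin{equation}
\label{eq:Potter}
	0 < \kappa(t) \le 1 , \qquad
	\kappa(s)/\kappa(t) \le 2 \exp \bigl( \beta(t-s) + \eps|t-s| \bigr)
	\qquad\text{for} \ s,t \ge T_0 .
\end{equation}
For $v \ge 1 - t_n$, define
\[
	R_n(v) := \frac{D_n(x_{t_n+v})}{\delta_n} , \quad
	W_n(v) := \frac{(F - \Fe)(x_{t_n+v})}{e^{-t_n}\delta_n} , \quad
	V_n(v) := \frac{(F - \Fh)(x_{t_n+v})}{e^{-t_n}\delta_n} .
\]
With $M_n := M_n(t_n)$, it follows from \eqref{eq:tn} and the definitions that
\begin{align}
\label{eq:env}
	|W_n(v)| + |V_n(v)| \ &\le \ M_n (1 + |v|) e^{-v/2} , \\
\label{eq:V}
	V_n(v) - V_n(v') \ &= \ \int_v^{v'} \delta_n^{-1} \bigl( e^{\delta_n R_n(y)} - 1 \bigr) e^{-y} \, \d y .
\end{align}
Furthermore, \eqref{eq:char1} becomes
\begin{equation}
\label{eq:Gn}
	G_n(v) \ := \ \int_v^\infty (W_n - V_n)(y) \frac{\lambda(t_n)}{\lambda(t_n + y)} \, \d y \ \ge \ 0 ,
\end{equation}
with equality if $x_{t_n+v}$ is a knot. Finally, fix $M \ge 1$ and a compact set of values $v$. For large $n$, Proposition~\ref{prop:local}(a) with $h = 1$ shows that on this set,
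\begin{equation}
\label{eq:tight}
	|R_n(v)| + |R_n'(v+)| \ \le \ C \bigl( M_n (1 + |v|) e^{v/2} + e^{-\beta v} \bigr)
	\quad\text{if} \ M_n \le M .
\end{equation}

\medskip
\noindent
\emph{Step 1: The region to the left of $x_{t_n}$.} We show that for every $\eta > 0$,
\begin{equation}
\label{eq:left}
	\lim_{T \to \infty} \limsup_{n \to \infty} \,
	\Pr \Bigl( \sup_{[a,x_{t_n-T}]} |D_n| > \eta\delta_n \Bigr) \ = \ 0 .
\end{equation}
The argument bounds the gaps between knots, as \citet{DR09} do on compact sets. Since $\log \kappa(t) = -(\beta + o(1))t$, we have $\delta_n = n^{-\beta/(1+2\beta) + o(1)}$, where $\beta/(1+2\beta) < 2/5$. So by \eqref{eq:compact}, the interval $[a,x_{T_0+6}]$ contributes $\op(\delta_n)$.

For an integer $j \in [T_0 + 6, t_n - T + 1]$, put
\[
	m := t_n - j , \qquad
	L_j := \kappa(j)\sqrt{ne^{-j}} = e^{m/2}\kappa(j)/\delta_n , \qquad
	h_j := L_j^{-\theta} .
\]
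By \eqref{eq:Potter}, $c \le \kappa/\kappa(j) \le C$ on $[j-6,j+6]$, and
\begin{equation}
\label{eq:Lj}
	L_j \ \ge \ e^{m/4}/2 , \qquad
	\kappa(j) h_j^2/\delta_n \ = \ (\kappa(j)/\delta_n)^{1-2\theta} e^{-\theta m} \ \le \ 2e^{-\alpha m} .
\end{equation}
In particular, all $h_j$ are as small as we like if $T$ is large.

For an interval $I$ with endpoints $x_s \le x_{s'}$, write $|I| := s' - s$. Let $A_j$ be the event that
\[
	|\Pe(I) - P(I)| \ \le \ e^{-j}\kappa(j) h_j^2 \max\{h_j,|I|\}
	\quad\text{for all intervals} \ I \subset J(j,5) .
\]
Cover $J(j,5)$ by at most $11/h_j$ adjacent cells with $|\cdot| = h_j$, and apply \eqref{eq:Bernstein} to each of them with $y = e^{-j}\kappa(j)h_j^3/3$. This gives
\[
	\Pr(A_j^c) \ \le \ C L_j^{\theta} \exp(-cL_j^{2-5\theta}) \ \le \ C/L_j .
\]
Hence, with probability at least $1 - Ce^{-T/4} - C/M^2$, all events $A_j$ occur and $M_n \le M$. Assume this, and let $T$ be large depending on $M$.

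At $t = j \pm 3$, the hypothesis of Proposition~\ref{prop:local} holds with $h = 1$ and with $CM(1+m)\kappa(j)/L_j$ in place of $\eta$. Since $K_t \ge c\kappa(j)$, its part~(b) shows that both $[x_{j-5},x_{j-1}]$ and $[x_{j+1},x_{j+5}]$ contain a knot. So any interval $[\sigma,\tau]$ between consecutive knots which meets $(x_{j-1},x_{j+1})$ lies in $J(j,5)$. With $d := |[\sigma,\tau]| \le 10$, Proposition~\ref{prop:Marshall}(b) gives
\begin{equation}
\label{eq:gap}
	\int_\sigma^\tau |\fh - f| \, \d x \ \le \ C e^{-j}\kappa(j) h_j^2 \max\{h_j,d\} .
\end{equation}
Write $[\sigma,\tau] = J(t,d/2)$, and apply Proposition~\ref{prop:local}(b) with $h = d/10$. We obtain $d^3 \le Ch_j^2\max\{h_j,d\}$, that is, $d \le Ch_j$.

Now let $|t - j| \le 1/2$. An interval $I \subset J(t,2h_j)$ consists of at most two pieces covered by \eqref{eq:gap}, and at most one piece whose endpoints are knots. The latter is controlled by \eqref{eq:char2} and $A_j$. Therefore $|\Ph(I) - P(I)| \le Ce^{-j}\kappa(j)h_j^3$. Proposition~\ref{prop:local}(a) with $h = h_j$ and \eqref{eq:Lj} yield
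\[
	|D_n(x_t)| \ \le \ C\kappa(j)h_j^2 \ \le \ C\delta_n e^{-\alpha T} .
\]
This covers all $t \in [T_0+6,t_n-T]$. Letting $T \to \infty$ and then $M \to \infty$ proves \eqref{eq:left}.

\medskip
\noindent
\emph{Step 2: The region to the right of $x_{t_n}$.} We show that
\begin{equation}
\label{eq:right}
	\lim_{T \to \infty} \limsup_{n \to \infty} \,
	\Pr \bigl( R_n(v) \ge 0 \ \text{for some} \ v \ge T \bigr) \ = \ 0 .
\end{equation}
We work on the event that $M_n \le M$ and $X_{(n)} \le x_{\log(Mn)}$, whose probability is at least $1 - C/M^2 - 1/M$. Suppose that $R_n(v_*) \ge 0$ for some $v_* \in [S,2S]$, where $S \in \{T,2T,4T,\ldots\}$. Then $x_{t_n+S} \le X_{(n)}$, so we need only consider those $S$ for which
\begin{equation}
\label{eq:S}
	n e^{-t_n} \ \ge \ e^S/M .
\end{equation}
On $[x_{t_n},x_{t_n+v_*}]$, the function $\ph$ lies above its chord. By \eqref{eq:tangent} and \eqref{eq:Potter}, $\varphi$ exceeds its own chord by at most $8S^2e^{S/20}\delta_n$. As $R_n(0) \ge -CM$ by \eqref{eq:tight}, we find that $R_n \ge -CMe^{S/16}$ on $[0,S]$. From \eqref{eq:env}, \eqref{eq:V} and $e^x - 1 \ge x$, it follows that
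\[
	V_n(y) \ \ge \ -M(1+S)e^{-S/2} - CMe^{S/16 - y} \quad\text{for} \ y \in [0,S] .
\]
We insert this into \eqref{eq:Gn}, using \eqref{eq:env} for $y > S$ and monotonicity of $\lambda$. For all $v \in [S/4,S/2]$, we get
\begin{equation}
\label{eq:Y}
	Y(v) \ := \ e^{v/2} \int_v^\infty W_n(y) \frac{\lambda(t_n+v)}{\lambda(t_n+y)} \, \d y
	\ \ge \ -CM \bigl( S^2e^{-S/4} + e^{-S/16} \bigr) .
\end{equation}
It remains to show that this event is unlikely. With $s = t_n + v$, we may write
\[
	Y(v) \ = \ \sqrt{n e^s} \int \lambda(s)(x - x_s)^+ \, (\Pe - P)(\d x) .
\]
For $1 \le i \le N := \lfloor \sqrt{S}/4 \rfloor$, put $v_i := S/4 + (i-1)\sqrt{S}$ and $s_i := t_n + v_i$, and let
\[
	\zeta_i(x) := \lambda(s_i)(x - x_{s_i}) \, 1\bigl[ x_{s_i} < x \le x_{s_i + \sqrt{S}} \bigr] , \qquad
	Y_i := \sqrt{ne^{s_i}} \int \zeta_i \, \d(\Pe - P) .
\]
Since $\zeta_i \le \sqrt{S}$, inequality \eqref{eq:env} gives
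\[
	|Y(v_i) - Y_i| \ \le \ e^{v_i/2} \Bigl( \sqrt{S} \, |W_n(v_i + \sqrt{S})| + \int_{v_i + \sqrt{S}}^\infty |W_n| \, \d y \Bigr)
	\ \le \ CMS^{3/2}e^{-\sqrt{S}/2} .
\]
Thus \eqref{eq:Y} implies that $Y_i \ge -\eta_S$ for all $i$, where $\eta_S$ depends only on $S$ and $M$ and tends to zero as $S \to \infty$.

For $0 < y \le \sqrt{S}$ we have $(1 - e^{-2y})/2 \le \zeta_i(x_{s_i+y}) \le y$. For large $S$, the variable $\zeta_i(X_1)$ therefore has variance at least $ce^{-s_i}$ and third moment at most $6e^{-s_i}$. By the Berry--Esseen theorem and \eqref{eq:S},
\[
	\Pr(Y_i \ge -\eta_S) \ \le \ 1/2 + C\eta_S + C\sqrt{M}e^{-S/4} \ \le \ 3/4 ,
\]
provided that $T$ is large.

The vector $(\zeta_i(X_1))_{i \le N}$ is non-negative and has at most one non-zero entry. It is thus negatively associated: two increasing functions of disjoint sets of coordinates, normalized to vanish at the origin, are non-negative and have product zero. Negative association is preserved under independent unions and under increasing functions of disjoint sets of coordinates \citep{JP83}. Hence $(Y_i)_{i \le N}$ is negatively associated, and
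\[
	\Pr \bigl( Y_i \ge -\eta_S \ \text{for all} \ i \le N \bigr) \ \le \ (3/4)^{\lfloor \sqrt{S}/4 \rfloor} .
\]
The sum of these bounds over $S \in \{T,2T,4T,\ldots\}$ tends to zero as $T \to \infty$. Since $M$ is arbitrary, \eqref{eq:right} follows.

\medskip
\noindent
\emph{Step 3: Convergence on compact sets.} By Corollary~\ref{cor:M}, \eqref{eq:FCLT} and \eqref{eq:tight}, every subsequence has a further subsequence along which $(M_n,W_n,R_n)$ converges in law, for locally uniform convergence. We write the limit as $(M_\infty,W(e^{-\cdot}),R)$, where $W$ is a Brownian motion and $R$ is continuous. By Skorokhod's representation, we may assume almost sure convergence. Property (L2) follows from \eqref{eq:left} and \eqref{eq:tight}.

Since $\gamma \to 1$, we have $\lambda(t_n+v)/\lambda(t_n) \to 1$ and $\lambda(t_n)(x_{t_n+v} - x_{t_n}) \to v$ locally uniformly. Let $\ell_n$ be the tangent of $\varphi$ at $x_{t_n}$, and use the coordinate $z = \lambda(t_n)(x - x_{t_n})$. By (A$_\beta$), $(\varphi - \ell_n)/\delta_n$ converges locally uniformly to the function $g$ with $g(0) = g'(0) = 0$ and $g''(z) = -e^{-\beta z}$. So the concave functions $(\ph - \ell_n)/\delta_n$ converge to $R + g$, which proves (L1).

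By \eqref{eq:env} and \eqref{eq:V}, $V_n(v) \to \int_v^\infty R(z)e^{-z} \, \d z$. Dominated convergence then gives $G_n \to G$ locally uniformly, so $G \ge 0$. If $G > 0$ on a compact interval, then eventually $G_n > 0$ there, and the corresponding interval of the $x$-axis contains no knot. Hence $R + g$ is affine on that interval. This proves (L3).

A solution of (L1--L3) thus exists almost surely. The pairs $(W,R)$ satisfying these conditions form a Borel set, and by Proposition~\ref{prop:unique} this set is a graph. So $R$ is a measurable function of $W$, the same for every subsequence. Consequently, $R_n \dto R$ along the full sequence.

\medskip
\noindent
\emph{Step 4: The supremum.} By \eqref{eq:right} and the portmanteau theorem, $\Pr(\sup_{v \ge T} R(v) > 0) \to 0$ as $T \to \infty$. Together with (L2), this shows that $0 \le Z_\beta < \infty$ almost surely. For fixed $T$, we have $\sup_{[-T,T]} R_n^+ \dto \sup_{[-T,T]} R^+$, and the limit increases to $Z_\beta$ as $T \to \infty$. In view of \eqref{eq:left} and \eqref{eq:right}, it follows that $\Delta_n(a)/\delta_n \dto Z_\beta$.

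Suppose that $Z_\beta = 0$, that is, $R \le 0$ everywhere. Every point $v$ in the support of $\nu$ minimizes the continuously differentiable function $G$, so
\[
	W(e^{-v}) \ = \ \int_v^\infty R(z)e^{-z} \, \d z \ \le \ 0 .
\]
By Proposition~\ref{prop:unique}, $W$ then takes a non-positive value in $[e^j,e^{j+1}]$ for all large $j$. On the other hand, the events $[W > 0 \ \text{on} \ [e^j,e^{j+1}]]$ all have the same positive probability, by scaling. By the zero-one law for Brownian motion at infinity, infinitely many of them occur almost surely. Hence $\Pr(Z_\beta = 0) = 0$, and part~(a) is proved.

Part~(b) follows from \eqref{eq:left} and \eqref{eq:right}, because by part~(a), $\Delta_n(a)/\delta_n$ is bounded away from zero in probability.
\end{proof}

\end{document}
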